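# A Short Proof of the Tensor Reconstruction Theorems for Knowledge Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A knowledge graph can be stored as a binary tensor, of which only some nonzero entries are observed. Ma and Tresp showed that a binary tensor close to low orthogonal rank can be recovered from the truncated or projected tensor singular value decomposition of a random subsample. We give a short proof of both statements, under the same sampling conditions and with smaller error constants. The noise is bounded by Jensen's inequality on a product of balls, with no net, no union bound and no numerical verification. The reconstruction error then follows from Pythagoras' theorem.

## 1 Introduction

A knowledge graph records facts as triples *(subject, predicate, object)*. Marking the true triples with 1 and all others with 0 gives a three-way binary tensor, and link prediction becomes the problem of recovering this tensor from some of its ones. The quantum inference algorithm of Ma and Tresp [10] projects the observed tensor onto its leading singular components. It rests on two classical results, Theorems 1 and 2 of [10], which say that this projection is close to the complete tensor. These theorems are our subject. We do not discuss the quantum subroutines.

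A proof has to answer two questions. (1) How strongly can the sampling noise correlate with a rank-one tensor? (2) Why does a low-rank fit to the sample also fit the original? In [10] the answers take six lemmas. The first question is settled by a numerically checked inequality and a covering argument, and the second by a chain of projection estimates. The projected version needs a Chernoff bound and a case distinction as well.

We answer each question with one short lemma. For the first, a multilinear form equals its own average over small balls, so its maximum is controlled by an integral over a fixed set. For the second, we project onto the span of the fitted rank-one terms, which splits the error into two orthogonal parts. Both theorems follow directly. A separate final section of the appendix shows that a convention on truncations used in [10] can be dropped at the cost of a larger constant.

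### 1.1 Related Work

The subsampling scheme and the idea of comparing two projections come from the matrix analysis of Achlioptas and McSherry [1]. Our Lemma A 2 is a shortened form of that comparison. Kerenidis and Prakash [9] treated singular value thresholds for matrices, and Nguyen, Drineas and Tran [11] studied tensor sparsification. A noise bound of the order needed here was proved with nets by Tomioka and Suzuki [12], whose argument is followed in [10].

Replacing a net by smoothing is the PAC-Bayesian method. It was applied to matrices and tensors by Catoni and Giulini [4] and Zhivotovskiy [13]. The closest work is that of Aden-Ali [2], who combines Gaussian smoothing with the Donsker–Varadhan formula to bound expected tensor norms. Our Lemma A 1 is an elementary version of this idea. We smooth over balls, a familiar choice in learning theory [3, Example 4.7], so that a ratio of volumes replaces the entropy and variance computations. Dartois and McKenna [6] also avoid nets, using high moments over spheres. Their application to independent entries assumes a symmetric distribution, which subsampling noise generally lacks.

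## 2 Tensor Singular Value Decomposition

We fix the notation and the sampling model, and then prove the two theorems from the two lemmas of Appendix A.1.

**Notations for Tensors.** All tensors lie in $\mathbb R^{d_1\times\cdots\times d_N}$ with $N\ge2$, and $D:=\sum_k d_k$. The entrywise inner product is $\langle\cdot,\cdot\rangle$, and its norm is $\|\cdot\|_F$. The spectral norm $\|\mathcal B\|_\sigma$ is the maximum of $\langle\mathcal B,x_1\otimes\cdots\otimes x_N\rangle$ over unit vectors $x_k$.

**Tensor SVD.** We use the completely orthogonal decomposition of [5, 10].

**Definition 1.** *A frame of length $R$ is a list of tensors $\mathcal T_i=u_1^{(i)}\otimes\cdots\otimes u_N^{(i)}$, $1\le i\le R$, with $\langle u_k^{(i)},u_k^{(j)}\rangle=\delta_{ij}$ for every $k$. An $R$-rank tensor SVD of $\mathcal B$ is a tensor closest to $\mathcal B$ in Frobenius norm among all linear combinations of frames of length $R$.*

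The members of a frame are orthonormal. Its *projector* $P$ is the orthogonal projection onto their span, and it satisfies

$$\|P\mathcal B\|_F^2=\sum_{i\le R}\langle\mathcal B,\mathcal T_i\rangle^2\le R\,\|\mathcal B\|_\sigma^2. \tag{1}$$

Since $\|\mathcal B-P\mathcal B\|_F^2=\|\mathcal B\|_F^2-\|P\mathcal B\|_F^2$, an $R$-rank tensor SVD is $P\mathcal B$ for a frame that maximizes $\|P\mathcal B\|_F$. Such a frame exists by compactness whenever $R\le\min_k d_k$.

**Subsampling.** Let $\mathcal A$ be a nonzero binary tensor. That $\mathcal A$ is well approximated at rank $r$ means

$$\|\mathcal A-\mathcal A_r\|_F\le\epsilon_0\|\mathcal A\|_F \tag{2}$$

for some linear combination $\mathcal A_r$ of a frame of length $r$. Independently for each entry, $\hat{\mathcal A}$ takes the value of $\mathcal A/p$ with probability $p\in(0,1]$, and the value $0$ otherwise. The noise is $\mathcal N:=\hat{\mathcal A}-\mathcal A$. Fix $\tilde\epsilon,\epsilon_1>0$ and $0<\delta<1$, and put

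$$N_0:=\log\tfrac32,\qquad C_0:=8\Big(D\log\frac{2N}{N_0}+\log\frac2\delta\Big).$$

**Truncation and Projection.** Let $\sum_{i\le R}\sigma_i\mathcal T_i$ be an $R$-rank tensor SVD of $\hat{\mathcal A}$, with $R\ge r$. Absorbing signs into the factors and reordering, we take $\sigma_1\ge\dots\ge\sigma_R\ge0$. Write $\hat{\mathcal A}_m$ for the sum of the first $m$ terms. Given a threshold $\tau>0$, let $l_1$ be the number of $\sigma_i\ge\tau$. The projected tensor SVD is then $\hat{\mathcal A}_{|\cdot|\ge\tau}=\hat{\mathcal A}_{l_1}$.

As in [10], the $r$-rank truncation is understood to be a best $r$-rank fit:

$$\|\hat{\mathcal A}_r\|_F\ge\|Q\hat{\mathcal A}\|_F\quad\text{for the projector }Q\text{ of every frame of length }r. \tag{3}$$

This holds by definition if $R=r$. It also holds if $N=2$ or if the tensor SVD is exact, by the Eckart–Young theorem (see Eq. 4 below). In [10] it is contained in the projection inequality asserted after their Lemma A 2, on which both of their proofs rely. Appendix A.2 treats the case where it fails.

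**Theorem 1.** *Suppose that Eq. 2 holds and*

$$p\ge\max\Big\{0.22,\ \frac{rC_0}{(\tilde\epsilon\|\mathcal A\|_F)^2}\Big\}.$$

*Then, with probability at least $1-\delta$,*

$$\|\mathcal A-\hat{\mathcal A}_r\|_F\le\big(\epsilon_0+2\sqrt{\tilde\epsilon}+\tilde\epsilon\big)\|\mathcal A\|_F.$$

*Proof.* By Lemma A 1, we have $\|\mathcal N\|_\sigma^2\le C_0/p$ with probability at least $1-\delta$. The condition on $p$ turns this into $\sqrt r\,\|\mathcal N\|_\sigma\le\tilde\epsilon\|\mathcal A\|_F$. Apply Lemma A 2 with $m=r$. ∎

The quantum algorithm selects components by a threshold rather than by their number. The second theorem covers this case. Since $l_1$ depends on the sample, the conditions are placed inside the probability statement.

**Theorem 2.** *Suppose that Eq. 2 holds and $p\ge0.22$. With probability at least $1-\delta$, every threshold $\tau$ for which*

$$0<\tau\le\frac{\sqrt{2C_0}}{p\tilde\epsilon},\qquad 
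p\ge\max\Big\{\frac{l_1C_0}{(\tilde\epsilon\|\mathcal A\|_F)^2},\ \frac{rC_0}{(\tilde\epsilon\|\mathcal A\|_F)^2},\ \frac{\sqrt{2rC_0}}{\epsilon_1\tilde\epsilon\|\mathcal A\|_F}\Big\}$$

*satisfies*

$$\|\mathcal A-\hat{\mathcal A}_{|\cdot|\ge\tau}\|_F\le\big(\epsilon_0+2\sqrt{\tilde\epsilon}+\tilde\epsilon+\epsilon_1\big)\|\mathcal A\|_F.$$

*Proof.* Work on the same event $\|\mathcal N\|_\sigma^2\le C_0/p$, and put $m=\max\{r,l_1\}$. Then $\sqrt m\,\|\mathcal N\|_\sigma\le\tilde\epsilon\|\mathcal A\|_F$, so Lemma A 2 applies to $\hat{\mathcal A}_m$. The projected tensor differs from $\hat{\mathcal A}_m$ by at most $r$ orthogonal terms, each of norm less than $\tau$. Hence

$$\|\hat{\mathcal A}_m-\hat{\mathcal A}_{|\cdot|\ge\tau}\|_F\le\sqrt r\,\tau\le\frac{\sqrt{2rC_0}}{p\tilde\epsilon}\le\epsilon_1\|\mathcal A\|_F,$$

and the triangle inequality finishes the proof. ∎

The error factors obtained in [10] are $2\epsilon_0+2\sqrt{\epsilon_0}+2\sqrt{\tilde\epsilon}+\tilde\epsilon$ for Theorem 1 and $3(2\epsilon_0+2\sqrt{\epsilon_0}+2\sqrt{\tilde\epsilon}+\tilde\epsilon+\epsilon_1)$ for Theorem 2. The bounds above imply both.

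The number $0.22$ serves only to match the constant $C_0$, and it is not a barrier to reconstruction. By the first bound in Lemma A 1, the conclusion of Theorem 1 holds for any $p\in(0,1]$ with

$$p^2\ge\frac{\mathrm e\,r\,\big(D\log(2N+1)+\log(1/\delta)\big)}{2(\tilde\epsilon\|\mathcal A\|_F)^2}.$$

## 3 Conclusion

Both reconstruction theorems follow from a single event, a bound on the spectral norm of the noise. Averaging over balls shows that this event is likely, and an orthogonal splitting converts it into an error bound. The sampling conditions of [10] are unchanged, and the term $\sqrt{\epsilon_0}$ disappears from the error.

## A Appendix

### A.1 Lemmas for Theorem 1 and Theorem 2

The only outside result used in this section is Hoeffding's lemma [8]: if $\xi$ has mean zero and takes values in an interval of length $L$, then $\mathbb E\,\mathrm e^{t\xi}\le\mathrm e^{t^2L^2/8}$ for all real $t$.

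**Lemma A 1.** *With probability at least $1-\delta$,*

$$\|\mathcal N\|_\sigma^2\le\lambda^2:=\frac{\mathrm e}{2p^2}\Big(D\log(2N+1)+\log\frac1\delta\Big).$$

*If $p\ge0.22$, then $\lambda^2\le C_0/p$.*

*Proof.* Put $f(y)=\langle\mathcal N,y_1\otimes\cdots\otimes y_N\rangle$. Let $K\subset\mathbb R^D$ be the product of the balls of radius $1+\frac1{2N}$ about the origins of the spaces $\mathbb R^{d_k}$. The entries of $\mathcal N$ are independent and centered, and each lies in an interval of length $1/p$. So for fixed $y\in K$, Hoeffding's lemma gives

$$\mathbb E\,\mathrm e^{tf(y)}\le\exp\Big(\frac{t^2}{8p^2}\prod_k\|y_k\|_2^2\Big)\le\exp\Big(\frac{\mathrm e\,t^2}{8p^2}\Big).$$

Choose unit vectors $x_k$ with $f(x)=\|\mathcal N\|_\sigma$, and let $K_x\subset K$ be the product of the balls of radius $\frac1{2N}$ about them. The volumes satisfy $|K|/|K_x|=(2N+1)^D$. Since $f$ is linear in each $y_k$, its mean over $K_x$ is $f(x)$. By Jensen's inequality,

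$$\mathrm e^{t\|\mathcal N\|_\sigma}\le\frac1{|K_x|}\int_{K_x}\mathrm e^{tf(y)}\,dy\le\frac{(2N+1)^D}{|K|}\int_K\mathrm e^{tf(y)}\,dy.$$

The last expression does not involve $x$. Take expectations and apply Markov's inequality with $t=4p^2\lambda/\mathrm e$:

$$\Pr(\|\mathcal N\|_\sigma\ge\lambda)\le(2N+1)^D\exp\Big(\frac{\mathrm e\,t^2}{8p^2}-t\lambda\Big)=(2N+1)^D\,\mathrm e^{-2p^2\lambda^2/\mathrm e}=\delta.$$

The final claim holds because $\mathrm e/0.44<8$ and $2N+1\le3N\le2N/N_0$. ∎

The second lemma is deterministic.

**Lemma A 2.** *Assume Eqs. 2 and 3. If $r\le m\le R$ and $\sqrt m\,\|\mathcal N\|_\sigma\le\tilde\epsilon\|\mathcal A\|_F$, then*

$$\|\mathcal A-\hat{\mathcal A}_m\|_F\le\big(\epsilon_0+2\sqrt{\tilde\epsilon}+\tilde\epsilon\big)\|\mathcal A\|_F.$$

*Proof.* Rescale all tensors so that $\|\mathcal A\|_F=1$. Let $P$ be the projector of $\mathcal T_1,\dots,\mathcal T_m$, so that $\hat{\mathcal A}_m=P\hat{\mathcal A}$, and let $Q$ be the projector of the frame of $\mathcal A_r$. By Eq. 1, both $P\mathcal N$ and $Q\mathcal N$ have Frobenius norm at most $\tilde\epsilon$. So Eq. 3 gives

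$$\|P\mathcal A\|_F+\tilde\epsilon\ge\|P\hat{\mathcal A}\|_F\ge\|Q\hat{\mathcal A}\|_F\ge\|Q\mathcal A\|_F-\tilde\epsilon.$$

As $\|P\mathcal A\|_F$ and $\|Q\mathcal A\|_F$ lie in $[0,1]$, it follows that

$$\|P\mathcal A\|_F^2\ge\|Q\mathcal A\|_F^2-4\tilde\epsilon\ge1-\epsilon_0^2-4\tilde\epsilon,$$

where the last step is Eq. 2. By Pythagoras' theorem,

$$\|\mathcal A-P\hat{\mathcal A}\|_F^2=1-\|P\mathcal A\|_F^2+\|P\mathcal N\|_F^2\le\epsilon_0^2+4\tilde\epsilon+\tilde\epsilon^2.$$

Taking square roots gives the claim. ∎

This completes the proofs of Theorem 1 and Theorem 2.

### A.2 Truncations That Are Not Optimal

For $N\ge3$ and $R>r$, Definition 1 does not say that the leading $r$ terms of an inexact tensor SVD are optimal, and [10] does not derive this. The two theorems are stated there with an unspecified error function. We show that in this form they remain true without Eq. 3.

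The flattening of $\sum_ic_i\mathcal T_i$ along any mode is a matrix with singular values $|c_i|$. The Eckart–Young theorem [7] says that the squared Frobenius distance from a matrix to those of rank at most $m$ is the sum of its squared singular values after the $m$ largest. Hence, if $c_1,\dots,c_m$ are the largest coefficients in absolute value and $\mathcal X$ is a combination of any frame of length at most $m$,

$$\sum_{i>m}c_i^2\le\Big\|\sum_ic_i\mathcal T_i-\mathcal X\Big\|_F^2. \tag{4}$$

**Theorem A 1.** *Let $R\ge r$ be arbitrary, and do not assume Eq. 3. Then Theorems 1 and 2 hold with $\epsilon_0+2\sqrt{\tilde\epsilon}+\tilde\epsilon$ replaced by $3\epsilon_0+10\sqrt{N\tilde\epsilon}+3\tilde\epsilon$.*

*Proof.* It suffices to prove Lemma A 2 with the new constant, for $p\ge0.22$. Rescale so that $\|\mathcal A\|_F=1$. Then $\|\hat{\mathcal A}\|_F\le1/p\le5$, and $\eta:=\|\mathcal N\|_\sigma$ satisfies $\sqrt m\,\eta\le\tilde\epsilon$. Now let $P$ be the projector of the whole frame $\mathcal T_1,\dots,\mathcal T_R$, keep $Q$ as before, and put

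$$\mathcal X=Q\mathcal A,\qquad\mathcal W=P\mathcal N,\qquad\mathcal F=\mathcal N-\mathcal W.$$

The coefficients of $\mathcal W$ are at most $\eta$ in absolute value, so all its flattenings have operator norm at most $\eta$. In particular $\|\mathcal F\|_\sigma\le2\eta$.

We first bound $\rho:=\|\mathcal A-P\mathcal A\|_F$. In each mode $k$, a product $O_k$ of at most $r$ reflections sends $u_k^{(1)},\dots,u_k^{(r)}$ to the corresponding factors of the frame of $\mathcal A_r$. The matrix $O_k-I$ has rank at most $r$ and operator norm at most $2$, so $\|O_k-I\|_F\le2\sqrt r$. Let $O=O_1\otimes\cdots\otimes O_N$. Changing one mode at a time gives

$$\|O\mathcal W-\mathcal W\|_F\le2N\sqrt r\,\eta\le2N\tilde\epsilon.$$

The tensor $\mathcal X+O\mathcal W$ is a combination of the frame $(O\mathcal T_i)_{i\le R}$. By the optimality of $P\hat{\mathcal A}$,

$$\|\hat{\mathcal A}-P\hat{\mathcal A}\|_F\le\|\hat{\mathcal A}-\mathcal X-\mathcal W\|_F+2N\tilde\epsilon.$$

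The left side is at most $5$, so the squares of the two norms satisfy

$$\|\mathcal A-P\mathcal A+\mathcal F\|_F^2\le\|\mathcal A-\mathcal X+\mathcal F\|_F^2+20N\tilde\epsilon.$$

Expand both sides. We have $\langle\mathcal F,P\mathcal A\rangle=0$, and Eq. 1 gives $|\langle\mathcal F,\mathcal X\rangle|\le\|Q\mathcal F\|_F\le2\tilde\epsilon$. Thus $\rho^2\le\epsilon_0^2+(20N+4)\tilde\epsilon$, and so $\rho\le\epsilon_0+5\sqrt{N\tilde\epsilon}$.

Next we bound the discarded terms. Write $P\mathcal A=\sum_ia_i\mathcal T_i$, where $|a_i-\sigma_i|\le\eta$. Put $c_i=\sigma_i+\eta$ for $i\le m$, and $c_i=a_i$ for $i>m$. The first $m$ of these are the largest in absolute value, and $\sum_ic_i\mathcal T_i$ is within $2\sqrt m\,\eta\le2\tilde\epsilon$ of $P\mathcal A$. By Eq. 4,

$$\Big(\sum_{i>m}a_i^2\Big)^{1/2}\le2\tilde\epsilon+\|P\mathcal A-\mathcal X\|_F\le2\tilde\epsilon+\rho+\epsilon_0.$$

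Finally,

$$\mathcal A-\hat{\mathcal A}_m=(\mathcal A-P\mathcal A)+\sum_{i>m}a_i\mathcal T_i+\sum_{i\le m}(a_i-\sigma_i)\mathcal T_i,$$

which has norm at most $2\rho+\epsilon_0+3\tilde\epsilon\le3\epsilon_0+10\sqrt{N\tilde\epsilon}+3\tilde\epsilon$. ∎

We do not know whether the dependence on $N$ is needed in this more general setting.
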